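\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{eg}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Iv}{\mathbf{I}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\Qv}{\mathbf{Q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\fx}{\partial_{\xv} f}
\newcommand{\fy}{\partial_{\yv} f}

\begin{document}

\title{A Short Convergence Proof for Newton-type Minimax Methods}
\author{Claude}
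\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton steps can make nonconvex-nonconcave minimax algorithms converge quickly near a solution. \citet{zhang2020newton} introduced two such algorithms, Complete Newton (CN) and Gradient-Descent-Newton (GDN), with explicit convergence bounds at strict local minimax points. We give a short proof of their main result, the local quadratic convergence of CN. The idea is to eliminate the follower's variable from a linear system given by the averaged Hessian, rather than from the objective. The resulting proof (\textbf{a}) uses no implicit function, best response or value function; (\textbf{b}) needs only two elementary lemmas; (\textbf{c}) gives a constant and a neighborhood at least as good as the original ones. The same tools apply to GDN. There the original bound is false as stated because of its prefactor. We give a counterexample and prove a corrected bound with the original rate and neighborhood.
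\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Two proofs of the local quadratic convergence of CN.}
\label{tbl:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{zhang2020newton}} & \textbf{This paper} \\
\midrule
Follower eliminated by & implicit function theorem & one block elimination \\
Auxiliary functions & best response and value function & none \\
Preparatory lemmas & seven & two \\
Constant involves $\|\partial_{\xv\xv} f\|$, $\|\partial_{\yv\yv} f\|$? & yes & no \\
\bottomrule
\end{tabular}
\end{table}

Training generative adversarial networks \citep{goodfellow2014} or robust classifiers \citep{madry2018} amounts to solving a game in which a \emph{leader} minimizes a function and a \emph{follower} then maximizes it. Without convexity, the natural targets are local minimax points \citep{evtushenko1974some,jin2020}. Total gradient descent ascent \citep{fiez2020} and Follow-the-Ridge \citep{wang2020} approach the strict ones at a linear rate that suffers from ill-conditioning.

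\citet{zhang2020newton} addressed this by giving a Newton step to the follower (GDN) or to both players (CN). They proved non-asymptotic local bounds, linear for GDN and quadratic for CN. Their proof, the only one we know for these bounds, views the leader as approximately minimizing the value function $\psi(\xv)=f(\xv,r(\xv))$, where $r$ is the follower's local best response. It has to establish the smoothness of $r$, of $\psi$, of the total derivatives and of the Newton directions, and then compare each step with an ideal step on $\psi$.

For CN all of this can be avoided. The gradient at a point equals an averaged Hessian times the error at that point. This is an exact \emph{linear} system, so the follower's error can be removed from it by Gaussian elimination. What is left is the leader's Newton equation, up to a second-order term and a multiple of $\fy$. The follower's previous Newton step has made $\fy$ second-order too.

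\paragraph{Contributions.}
In \S\ref{sec:cn} we obtain the CN theorem of \citet{zhang2020newton} in full, including its explicit constant and neighborhood (see Table~\ref{tbl:compare}). In \S\ref{sec:gdn} we show that their GDN theorem needs a different prefactor, and we state the corrected result. Appendix~\ref{app:proof} contains the proofs, which use only calculus and matrix multiplication. Appendix~\ref{app:const} checks our constants against the original ones, and Appendix~\ref{app:related} gives the sources of the ingredients.

\paragraph{Notations.}
We write $\zv=(\xv,\yv)\in\R^n\times\R^m$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. Norms are Euclidean or spectral. The Hessian of $f$ and its Schur complement are
\[
\Hv=\begin{bmatrix}\Av&\Bv\\ \Bv^\top&\Cv\end{bmatrix}
:=\begin{bmatrix}\partial_{\xv\xv}f&\partial_{\xv\yv}f\\ \partial_{\yv\xv}f&\partial_{\yv\yv}f\end{bmatrix},
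\qquad \Dv:=\Av-\Bv\Cv^{-1}\Bv^\top .
\]
The matrix $\Dv$ is the total Hessian $\mathtt{D}_{\xv\xv}f$ of \citet{zhang2020newton}.

\section{Preliminaries}

We consider $\min_{\xv}\max_{\yv}f(\xv,\yv)$ for $f\in\mathcal{C}^2$, near a solution of the following kind.

\begin{defn}[\textbf{strict local minimax (SLmM)}, \citealp{evtushenko1974some}]
A point $\zv^*$ is a SLmM of $f$ if $\nabla f(\zv^*)=\zero$ and $\Cv(\zv^*)\prec\zero\prec\Dv(\zv^*)$.
\end{defn}

Fix a SLmM $\zv^*$ and radii $\delta_x,\delta_y>0$, and let $\Bc:=\{\zv:\|\xv-\xv^*\|\le\delta_x,\ \|\yv-\yv^*\|\le\delta_y\}$.

\begin{assump}[\textbf{local regularity}]\label{asp}
On $\Bc$, the blocks $\Av,\Bv,\Cv$ are Lipschitz with constants $L_{xx},L_{xy},L_{yy}$ respectively, and
\[
\|\Bv\|\le B_{xy},\qquad \Cv\preceq-\mu_y\Iv,\qquad \Dv\succeq\mu_x\Iv\qquad(\mu_x,\mu_y>0).
\]
\end{assump}

The three displayed bounds hold by continuity when $\Bc$ is small enough. They are also the standing conventions of \citet[Appendix B.1]{zhang2020newton}, so we assume nothing beyond that paper. We abbreviate
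\[
\beta:=\frac{B_{xy}}{\mu_y},\qquad U:=\frac{L_{yy}}{2\mu_y},\qquad \Lambda:=L_{xx}+2\beta L_{xy}+\beta^2L_{yy}.
\]
In both algorithms the follower answers the leader's move with one Newton step:
\begin{equation}\label{eq:follower}
\yv_{t+1}=\yv_t-\Cv(\xv_{t+1},\yv_t)^{-1}\,\fy(\xv_{t+1},\yv_t).
\end{equation}

\begin{eg}[\textbf{a cubic}]\label{eg:cubic}
Let $f(x,y)=xy-y^2/2+y^3/3$ and $\Bc=[-\frac18,\frac18]\times[-\frac14,\frac14]$. Then $\partial_xf=y$, $\partial_yf=x-y+y^2$, $\Cv=2y-1\le-\frac12$ and $\Dv=1/(1-2y)\in[\frac23,2]$. The origin is a SLmM and Assumption~\ref{asp} holds. The follower's step is $y_{t+1}=(x_{t+1}-y_t^2)/(1-2y_t)$.
\end{eg}

\section{Complete Newton (CN)}\label{sec:cn}

CN alternates \eqref{eq:follower} with the leader's step
\begin{equation}\label{eq:cn}
\xv_{t+1}=\xv_t-\Dv(\zv_t)^{-1}\,\fx(\zv_t).
\end{equation}

\begin{thm}[\textbf{Complete Newton}]\label{thm:cn}
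Let Assumption~\ref{asp} hold, and let $L>0$ satisfy
\[
2L\ \ge\ K:=U+(1+\beta)\,\frac{\Lambda+4\beta L_{yy}}{2\mu_x}.
\]
If the first two CN iterates $\zv_1,\zv_2$ lie within distance $\delta_x\wedge\delta_y\wedge\frac1{2L}$ of $\zv^*$, then all iterates are well defined, and for every $t\ge1$,
\[
\|\zv_t-\zv^*\|\le\frac1{2L}\Big(2L\big(\|\zv_1-\zv^*\|\vee\|\zv_2-\zv^*\|\big)\Big)^{2^{\lfloor(t-1)/2\rfloor}}.
\]
\end{thm}

\citet[\S4 and Appendix B.2]{zhang2020newton} prove this inequality for one particular $L$, within the radius $\delta_x\wedge\delta_y\wedge\frac1{3L}$. Their $L$ satisfies $2L\ge K$ (Appendix~\ref{app:const}), so Theorem~\ref{thm:cn} contains their result. Unlike their constant, $K$ involves no upper bound on $\|\Av\|$ or $\|\Cv\|$.

\paragraph{Proof techniques.}
Put $\zv^*=\zero$ and let bars denote the blocks and the Schur complement of $\bar\Hv=\int_0^1\Hv(s\zv)\,ds$. Eliminating $\yv$ from $\nabla f(\zv)=\bar\Hv\zv$ gives $\fx=\bar\Dv\xv+\bar\Bv\bar\Cv^{-1}\fy$. The leader's step \eqref{eq:cn} is therefore exactly
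\[
\xv\ \longmapsto\ \Dv^{-1}\big[(\Dv-\bar\Dv)\xv-\bar\Bv\bar\Cv^{-1}\fy\big].
\]
The first term in the bracket is quadratic in the current error. The second is quadratic in the follower's last step.

That last step is why two consecutive iterates enter the bound. In Example~\ref{eg:cubic}, CN started at $\zv_1=(s-s^2,s)$ produces $\zv_2=(s^2,0)$ and $\zv_3=(s^2,s^2)$. A single iteration can thus increase the error, arbitrarily close to the solution.

\section{Gradient-Descent-Newton (GDN)}\label{sec:gdn}

GDN alternates \eqref{eq:follower} with a gradient step of size $\alpha>0$:
\[
\xv_{t+1}=\xv_t-\alpha\,\fx(\zv_t).
\]
Like \citet{zhang2020newton}, we assume here that the best response exists on $\Bc$. This is a $\mathcal{C}^1$ map $r$ on $\{\|\xv-\xv^*\|\le\delta_x\}$ with graph in $\Bc$, such that $r(\xv^*)=\yv^*$ and $\fy(\xv,r(\xv))=\zero$. We use it only to match their constants; see the end of Appendix~\ref{app:gdn}.

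\begin{thm}[\textbf{GD-Newton}]\label{thm:gdn}
Let Assumption~\ref{asp} hold, let $r$ exist, and let $\Dv\preceq M_x\Iv$ on $\Bc$. Suppose $\rho:=|1-\alpha\mu_x|\vee|1-\alpha M_x|>0$ and $0<\epsilon\le1-\rho$. Take any $V\ge1+\beta$ and $M\ge\frac98\beta L_{yy}$, and set
\[
\delta:=\min\Big\{\delta_x,\ \frac{\delta_y}{2V},\ \frac{\rho}{4V^2U},\ \frac{\epsilon}{\alpha M(1+4V^2/\rho^2)}\Big\},
\]
reading a fraction with zero denominator as $+\infty$. If the first two GDN iterates lie in $\{\|\xv-\xv^*\|\le\delta,\ \|\yv-\yv^*\|\le2V\delta\}$, then all iterates are well defined, and for every $t\ge2$,
\[
\|\xv_t-\xv^*\|\le(\rho+\epsilon)^{t-2}a,\qquad \|\yv_t-\yv^*\|\le V(\rho+\epsilon)^{t-2}a,
\]
where $a:=\|\xv_2-\xv^*\|\vee\frac{\rho}{2V}\|\yv_1-\yv^*\|$.
\end{thm}

The values of $V$ and $M$ in \citet{zhang2020newton} are admissible (Appendix~\ref{app:const}), and with them the neighborhood and the rate above are theirs. Their statement differs from ours in three ways. It also requires $\|\yv_i-\yv^*\|\le2V\|\xv_i-\xv^*\|$ for $i=1,2$; it has $2V$ in the bound on $\yv_t$; and it has the prefactor $\|\xv_2-\xv^*\|$ in place of $a$. Under their requirement,
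\[
a\le\|\xv_2-\xv^*\|\vee\rho\|\xv_1-\xv^*\|,
\]
so we recover their bound whenever $\|\xv_2-\xv^*\|\ge\rho\|\xv_1-\xv^*\|$. In general their prefactor is too small.

\begin{eg}[\textbf{the prefactor $\|\xv_2-\xv^*\|$ fails}]
In Example~\ref{eg:cubic} the best response is $r(x)=(1-\sqrt{1-4x})/2$. Take $\mu_x=\frac23$, $M_x=2$ and $\alpha=\frac12$, so that $\rho=\frac23$. Starting GDN at $\zv_1=(s/2+s^2,s)$ gives
\[
\zv_2=(s^2,0),\qquad x_3=s^2.
\]
Fix $0<\epsilon<\frac13$. For small $s>0$, both $\zv_1$ and $\zv_2$ lie in the required neighborhood, and $|y_i|\le2V|x_i|$ for $i=1,2$ because $V\ge1$. Yet $|x_3|=|x_2|>(\rho+\epsilon)|x_2|$, contrary to the original bound.
\end{eg}

The gap is in Part III of the original proof. Its majorizing sequence satisfies $\bar a_t\ge\rho\,\bar a_{t-1}$ for $t\ge3$, but this inequality is also used at $t=2$. The CN theorem is not affected.

\section{Conclusions}

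The quadratic convergence of CN follows from one Taylor expansion for the follower and one block elimination for the leader, with no loss in the constants. The same two steps give the linear rate of GDN, once its prefactor is corrected. Our results are local and assume exact linear solves. Explicit neighborhoods for the truncated conjugate gradient versions used in practice would be a useful next step.

\appendix

\section{Proofs of local convergence}\label{app:proof}

We translate so that $\zv^*=\zero$, and Assumption~\ref{asp} is in force throughout. The set $\Bc$ is a product of balls. It is therefore convex, and it contains $(\xv,\yv')$ whenever it contains $(\xv,\yv)$ and $(\xv',\yv')$.

\subsection{One estimate for each player}

\begin{lem}[\textbf{follower}]\label{lem:follower}
Let $(\xv,\yv)\in\Bc$ and $\yv^+:=\yv-\Cv(\xv,\yv)^{-1}\fy(\xv,\yv)$. Then
\begin{align}
\|\yv^+\|&\le\beta\|\xv\|+U\|\yv\|^2,\label{eq:F1}\\
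\|\fy(\xv,\yv^+)\|&\le\tfrac12L_{yy}\|\yv^+-\yv\|^2\qquad\text{if }(\xv,\yv^+)\in\Bc.\label{eq:F2}
\end{align}
\end{lem}

\begin{proof}
For $(\xv,\vv)\in\Bc$, Taylor's formula at $\yv$ and the definition of $\yv^+$ give
\[
\fy(\xv,\vv)=\Cv(\xv,\yv)(\vv-\yv^+)+\ev,\qquad\|\ev\|\le\tfrac12L_{yy}\|\vv-\yv\|^2.
\]
Taking $\vv=\yv^+$ gives \eqref{eq:F2}. Taking $\vv=\zero$ gives \eqref{eq:F1}, since $\|\Cv^{-1}\|\le1/\mu_y$ and $\|\fy(\xv,\zero)\|=\|\fy(\xv,\zero)-\fy(\zero,\zero)\|\le B_{xy}\|\xv\|$.
\end{proof}

\begin{lem}[\textbf{leader}]\label{lem:leader}
For every $\zv\in\Bc$,
\[
\|\Dv(\zv)\xv-\fx(\zv)\|\le\tfrac12\Lambda\|\zv\|\,\|\xv\|+\beta\|\fy(\zv)\|.
\]
\end{lem}

\begin{proof}
For $\zv'\in\Bc$, let $\bar\Hv$ be the average of $\Hv$ over the segment from $\zv'$ to $\zv$. Let $\bar\Av,\bar\Bv,\bar\Cv$ be its blocks, and put $\bar\Dv:=\bar\Av-\bar\Bv\bar\Cv^{-1}\bar\Bv^\top$. Averaging preserves $\|\bar\Bv\|\le B_{xy}$ and $\bar\Cv\preceq-\mu_y\Iv$, so $\|\bar\Bv\bar\Cv^{-1}\|\le\beta$. Multiplying $\nabla f(\zv)-\nabla f(\zv')=\bar\Hv(\zv-\zv')$ on the left by $[\,\Iv\ \ {-\bar\Bv\bar\Cv^{-1}}\,]$ gives
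\begin{equation}\label{eq:elim}
\fx(\zv)-\fx(\zv')=\bar\Dv(\xv-\xv')+\bar\Bv\bar\Cv^{-1}\big(\fy(\zv)-\fy(\zv')\big).
\end{equation}
Now take $\zv'=\zero$, where the gradient vanishes. It remains to show that $\|\Dv-\bar\Dv\|\le\frac12\Lambda\|\zv\|$, with unbarred matrices evaluated at $\zv$. Put
\[
\Pv:=\begin{bmatrix}\Iv&-\Bv\Cv^{-1}\end{bmatrix},\qquad
\Qv:=\begin{bmatrix}\Iv\\-\bar\Cv^{-1}\bar\Bv^\top\end{bmatrix},
\qquad\text{so that}\qquad
\Pv\Hv=\begin{bmatrix}\Dv&\zero\end{bmatrix},\qquad
\bar\Hv\Qv=\begin{bmatrix}\bar\Dv\\\zero\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:schur}
\Dv-\bar\Dv=\Pv(\Hv-\bar\Hv)\Qv.
\end{equation}
The blocks of $\Hv-\bar\Hv=\int_0^1(\Hv(\zv)-\Hv(s\zv))\,ds$ have norms at most $\frac12\|\zv\|$ times their Lipschitz constants. The second blocks of $\Pv$ and $\Qv$ have norms at most $\beta$. The four terms of \eqref{eq:schur} thus have total norm at most $\frac12(L_{xx}+2\beta L_{xy}+\beta^2L_{yy})\|\zv\|$.
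\end{proof}

\subsection{Proof of Theorem~\ref{thm:cn}}

\begin{proof}
Let $t\ge2$, and suppose $\|\zv_{t-1}\|\vee\|\zv_t\|\le R\le\delta_x\wedge\delta_y\wedge\frac1{2L}$. Then $\|\yv_t-\yv_{t-1}\|\le2R$, and \eqref{eq:F2} at $(\xv_t,\yv_{t-1})$ gives $\|\fy(\zv_t)\|\le2L_{yy}R^2$. Since $\xv_{t+1}=\Dv(\zv_t)^{-1}\big(\Dv(\zv_t)\xv_t-\fx(\zv_t)\big)$, Lemma~\ref{lem:leader} yields
\[
\|\xv_{t+1}\|\le\frac{\Lambda+4\beta L_{yy}}{2\mu_x}R^2\le KR^2\le R.
\]
Hence $(\xv_{t+1},\yv_t)\in\Bc$, so $\yv_{t+1}$ is defined, and by \eqref{eq:F1},
\[
\|\zv_{t+1}\|\le(1+\beta)\|\xv_{t+1}\|+UR^2\le KR^2\le2LR^2\le R.
\]
The pair $\zv_t,\zv_{t+1}$ satisfies the same hypothesis, so $\|\zv_{t+2}\|\le2LR^2$ as well. Consequently the numbers $q_k:=2L(\|\zv_{2k+1}\|\vee\|\zv_{2k+2}\|)$ obey $q_{k+1}\le q_k^2$ for all $k\ge0$. Thus $q_k\le q_0^{2^k}$, which is the claim with $k=\lfloor(t-1)/2\rfloor$.
\end{proof}

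\subsection{Proof of Theorem~\ref{thm:gdn}}\label{app:gdn}

\begin{proof}
\textbf{Part I.} We show that for $\zv\in\Bc$,
\begin{equation}\label{eq:gd}
\|\xv-\alpha\,\fx(\zv)\|\le\rho\|\xv\|+\alpha\beta\|\fy(\zv)\|.
\end{equation}
Differentiating $\fy(\xv,r(\xv))=\zero$ gives $r'=-\Cv^{-1}\Bv^\top$. So the map $\xv\mapsto\xv-\alpha\,\fx(\xv,r(\xv))$ has Jacobian $\Iv-\alpha\Dv(\xv,r(\xv))$, of norm at most $\rho$. It vanishes at $\zero$, so its value at $\xv$ has norm at most $\rho\|\xv\|$. By \eqref{eq:elim} with $\zv'=(\xv,r(\xv))$, we have $\|\fx(\zv)-\fx(\xv,r(\xv))\|\le\beta\|\fy(\zv)\|$. This proves \eqref{eq:gd}.

\smallskip\noindent
\textbf{Part II.} Put $a_t:=(\rho+\epsilon)^{t-2}a\le\delta$. We prove by induction on $t\ge2$ that
\begin{equation}\label{eq:ind}
\|\xv_t\|\le a_t,\qquad\|\yv_{t-1}\|\le2V\big(\delta\wedge(a_t/\rho)\big).
\end{equation}
For $t=2$ this holds by hypothesis and the definition of $a$. Given \eqref{eq:ind}, we have $(\xv_t,\yv_{t-1})\in\Bc$, and \eqref{eq:F1} gives
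\[
\|\yv_t\|\le\beta a_t+U\cdot2V\delta\cdot2Va_t/\rho\le(\beta+1)a_t\le Va_t.
\]
This is the theorem's bound on $\yv_t$, and it implies the second half of \eqref{eq:ind} at $t+1$. It also shows that $\zv_t\in\Bc$ and $\|\yv_t-\yv_{t-1}\|\le3Va_t/\rho$. By \eqref{eq:gd} and \eqref{eq:F2},
\[
\|\xv_{t+1}\|\le\rho a_t+\frac{9\alpha\beta L_{yy}V^2}{2\rho^2}a_t^2\le\Big(\rho+\frac{4\alpha MV^2}{\rho^2}\,\delta\Big)a_t\le a_{t+1}.\qedhere
\]
\end{proof}

If $M\ge\frac98\beta L_{yy}+\frac14\Lambda$, then $r$ is not needed. Indeed, Lemma~\ref{lem:leader} gives \eqref{eq:gd} with the extra term $\frac12\alpha\Lambda\|\zv\|\,\|\xv\|$. At $\zv_t$ this term is at most $\alpha\Lambda V^2a_t^2/\rho^2$, and the larger $M$ absorbs it in the last display.

\section{Comparison of constants}\label{app:const}

This appendix only verifies that the original constants are admissible in our theorems. \citet[Appendix B]{zhang2020newton} take bounds $\|\Av\|\le B_{xx}$ and $\|\Cv\|\le B_{yy}$ on $\Bc$, and set
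\[
L_x=B_{xx}+B_{xy},\quad L_y=B_{xy}+B_{yy},\quad B_x=L_x(\delta_x+\delta_y),\quad B_y=L_y(\delta_x+\delta_y).
\]
Their $U$ is ours, their $L_{xx}^{\mathtt{D}}$ is $\Lambda$, and their $L_{xx}^{\psi}$ is $(1+\beta)\Lambda$. With $\kappa:=L_y/\mu_y$, their remaining constants read
\begin{align*}
V&=\kappa+\frac{B_yL_{yy}}{\mu_y^2},&
M&=\Big(B_{xy}+L_x+\frac{L_{xy}B_y}{\mu_y}+B_{xy}V\Big)U\kappa^2,\\
W&=\Big(\frac{L_x}{\mu_x}+\frac{B_x\Lambda}{\mu_x^2}\Big)U\kappa^2,&
L&=U+(V+1)\Big(\frac{(1+\beta)\Lambda}{2\mu_x}+W\Big).
\end{align*}
Since $B_{yy}\ge\mu_y$, we have $V\ge\kappa\ge1+\beta$. Using $L_x\ge B_{xy}$ and $B_{xy}U=\frac12\beta L_{yy}$, we get $M\ge\frac32\beta L_{yy}$ and $W\ge(1+\beta)\beta L_{yy}/(2\mu_x)$. Finally, $V+1\ge2$ gives
\[
2L\ge2U+(1+\beta)\,\frac{4\Lambda+4\beta L_{yy}}{2\mu_x}\ge K.
\]

\section{Related work}\label{app:related}

The closest work is \citet{zhang2020newton}. The algorithms, the form of both theorems and the observation that the follower's step makes $\fy$ second-order are due to them. Lemma~\ref{lem:follower} is a sharper form of two estimates in their proof, and the use of $r$ for \eqref{eq:gd} follows their analysis of GDN. They also report that \citet{evtushenko1974iterative} stated a quadratic rate, without an explicit proof, for a different scheme based on $\Dv^{-1}$. Our proof departs from theirs in (\textbf{a}) Lemma~\ref{lem:leader}, which replaces the value function and the Lipschitz estimates for total derivatives; (\textbf{b}) the use of the iterates' own size to bound the follower's step, which removes $B_{yy}$; (\textbf{c}) a direct induction for GDN in place of majorizing sequences.

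The ingredients of Lemma~\ref{lem:leader} are classical. Averaging the Hessian along a segment is the textbook way to analyze Newton's method \citep[Theorem 1.2.5]{nesterov2003}. Identity \eqref{eq:schur} is the exact form of the first-order perturbation formula for Schur complements found, for example, in \citet{stewart1995}, and we claim no novelty for it.

Linearizing an iteration at its fixed point is the standard route to asymptotic rates \citep{ortega1970}, and \citet{zhang2020newton} use it for variants of their methods. By itself it gives no explicit neighborhood. Newton-type steps built on block elimination were studied for coupled systems by \citet{chan1984}. Fast convergence over two steps but not over one is familiar from projected Hessian methods \citep{nocedal1985,byrd1985}. Later second-order minimax methods, such as those of \citet{luo2022}, \citet{chinchilla2022} and \citet{ma2026}, use different iterations and aim at global complexity or at repelling other stationary points.

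\end{document}
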